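# A Short Proof of the Instant Regret Bound for Conditional Max-Value Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the instant regret bound of Zhang et al. (2024) for Conditional Max-Value Entropy Search (CMES). The published argument treats the prior quantile $w$ of the optimum as a constant. With $w$ constant, one Gaussian tail at one stopping time gives the bound for all parameters, with a smaller confidence term. When $w$ is the random quantile of the optimum, the published argument has a gap. A count of ranks then gives the stated constants unless the failure probability is exponentially small in the weight $\pi_T$. In that remaining range we lose an additive constant in the confidence term, and we show that the published method cannot cover all of it.

## 1 Introduction

Bayesian optimization (BO) searches for the maximum $f_*$ of an unknown function $f$ through noisy evaluations. In Indirect Query Bayesian Optimization, introduced by Zhang et al. (2024), an evaluation returns only an average of $f$ under a distribution determined by the query. Their main theorem concerns CMES with one sampled maximum per round. It states that, with probability at least $1-\delta$,

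$$
r^g_{T'}\le \sqrt{\frac{C\rho_T}{T}}\,\bigl(\kappa_{t^*}+\zeta_T\bigr). \tag{1}
$$

Here $\rho_T$ is an information gain, $\kappa_{t^*}$ is a standardized margin and $\zeta_T$ is a confidence term. The number of rounds $T'$ depends on $w=F(f_*)$, where $F$ is the prior distribution function of $f_*$.

The published proof identifies CMES with other policies and builds confidence intervals for many rounds at once. It then sums squared regrets and applies Cauchy–Schwarz. However, instant regret concerns only the best query, so one good round is enough. We take the first round whose sampled maximum is high and whose posterior variance is small. For constant $w$ this is a stopping time, so the standardized error in that round is exactly Gaussian.

This note makes three **contributions**. 1) For constant $w$, we prove (1) for all parameters from that single round (Theorem 5.4). 2) For random $w=F(f_*)$, we prove (1) whenever $\pi_T\ge 4+\zeta_T^2$. For all parameters, we prove it with $\zeta_T$ replaced by $\sqrt{2\log(1/\delta)}+2.1$, which does not grow with $T$ (Theorem 5.5). 3) We give two counterexamples that mark the limits of the statement and of its published proof (Section 5.3).

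We fall short of the printed constants when $w$ is random and $\pi_T<4+\zeta_T^2$. There our confidence term can exceed $\zeta_T$, by at most $2.1$.

## 2 Problem Setup

Let $f\sim\mathcal{GP}(m,k)$ on a compact set $\mathcal X\subset\mathbb R^d$, with $k\le 1$. Let $F$ be the distribution function of $f_*=\max_x f(x)$. A query $a_t\in\mathcal A$ returns

$$
z_t=g(a_t)+\epsilon_t,\qquad g(a)=\mathbb E_X[f(X)\mid A=a].
$$

The conditional distribution $p(x\mid a)$ is known, and the noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$.

The function $g$ is a Gaussian process whose covariance satisfies $q(a,a)\le1$. We write $\nu_{t-1}$ and $q_{t-1}$ for its posterior mean and covariance after $t-1$ observations. The maximum information gain is

$$
\rho_T=\sup_A \mathbb I(\mathbf z_A;f)=\sup_A\tfrac12\log\det(I+\sigma^{-2}Q_A).
$$

Here $A$ ranges over lists of $T$ queries, with repetitions allowed, and $Q_A$ is their prior covariance matrix.

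**Evaluation Metric.** Performance is measured at the best query made so far.

**Definition 2.1 (Instant regret).** $r^g_n=f_*-\max_{t\le n}g(a_t)$.

Since $g$ is an average of $f$, we have $r^g_n\ge0$.

## 3 Background and Related Work

**BO policies.** The bound (1) adapts Theorem 3.2 of Wang and Jegelka (2017) on Max-value Entropy Search (MES), which builds on Wang, Zhou, and Jegelka (2016). Takeno et al. (2022) raised technical objections to the MES proof. Takeno et al. (2024) bound the expected regret of one-sample MES with posterior samples, which is a different guarantee. Takeno and Iwazaki (2026) show on two arms that Thompson sampling can stay on the wrong arm with polynomially small probability. Proposition 5.7 uses the same mechanism.

**Integrated feedback.** Posterior inference from conditional means is developed by Chau, Bouabid, and Sejdinovic (2021). We need only that $g$ is Gaussian and that $g\le f_*$.

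**Proof techniques.** We keep two steps of the earlier analysis and prove both here. They are the variance inequality of Srinivas et al. (2012) and the block count of Wang and Jegelka (2017). Wang, Kim, and Kaelbling (2018) already bound simple regret through the round of least variance. Counting rounds of large variance is the idea behind elliptical potential count lemmas; see Flynn and Reeb (2024). Our rank count is classical in the theory of records (Rényi 1962). What we add is the choice of stopping time, and the use of ranks to control rounds selected by comparison with $f_*$.

## 4 Methods

### 4.1 CMES with One Sample

In round $t$, CMES draws a value $f_*^t$ and maximizes $h(\gamma_{f_*^t}(a))$ over $a$, where

$$
\gamma_y(a)=\frac{y-\nu_{t-1}(a)}{\sqrt{q_{t-1}(a,a)}},\qquad
h(\alpha)=\frac{\alpha\phi(\alpha)}{2\Phi(\alpha)}-\log\Phi(\alpha).
$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function. As the rule requires, the variances are positive and a measurable maximizer exists. Differentiation gives

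$$
h'(\alpha)=-\frac{\phi(\alpha)}{2\Phi(\alpha)^2}\int_{-\infty}^{\alpha}(\alpha-u)^2\phi(u)\,du<0.
$$

Hence $\kappa_t:=\gamma_{f_*^t}(a_t)$ equals $\min_a\gamma_{f_*^t}(a)$.

**Assumption 4.1.** The samples $f_*^1,f_*^2,\dots$ are i.i.d. with law $F$, and are independent of $f$ and the noise.

Wang and Jegelka (2017) draw the samples from $F$ in their theorem. Zhang et al. (2024) use this rule in their proof, when they give probability $w^n$ to $n$ consecutive low samples. Their algorithm section describes posterior samples, but for those (1) is false (Proposition 5.7).

## 5 Theoretical Analysis

Fix $T\ge1$, $\delta\in(0,1)$ and weights $\pi_i>0$ with $\sum_{i=1}^T\pi_i^{-1}\le1$. For $w\in(0,1)$, put

$$
T'=\sum_{i=1}^T\Bigl\lceil\log_w\frac{\delta}{2\pi_i}\Bigr\rceil,\qquad
C=\frac{2}{\log(1+\sigma^{-2})},\qquad
\zeta_T=\sqrt{2\log\frac{\pi_T}{\delta}}.
$$

The summands of $T'$ count rounds, so we have made their rounding explicit.

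A round is *optimistic* if $f_*^t>f_*$. Let $\kappa_{t^*}$ be the largest $\kappa_t$ over optimistic rounds $t\le T'$. If there is no such round, we count (1) as failing. Probabilities are over $f$, the noise and the samples. Proofs are in Appendix A and counterexamples are in Appendix B.

### 5.1 Instant Regret Bound with a Constant Quantile

Write

$$
s_t=\sqrt{q_{t-1}(a_t,a_t)},\qquad
\bar s=\sqrt{C\rho_T/T},\qquad
Z_t=\frac{\nu_{t-1}(a_t)-g(a_t)}{s_t}.
$$

Let $\mathcal F_t$ be generated by $f_*^1,\dots,f_*^t$, $a_1,\dots,a_t$ and $z_1,\dots,z_{t-1}$. The first lemma bounds the regret using any one optimistic round.

**Lemma 5.1.** Given $\mathcal F_t$, the variable $Z_t$ is standard normal. Every optimistic round $t\le T'$ satisfies $r^g_{T'}/s_t\le\kappa_{t^*}+Z_t$.

The next two lemmas supply a round to which we can apply it.

**Lemma 5.2.** Every set $S$ of $T$ rounds satisfies $\frac1T\sum_{t\in S}s_t^2\le\bar s^2$.

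**Lemma 5.3.** Let $w\in(0,1)$ be a constant or a function of $f$. Call round $t$ *high* if $F(f_*^t)>w$. With probability at least $1-\delta/2$, at least $T$ of the first $T'$ rounds are high.

We first take $w$, and therefore $T'$, to be constant. The conclusion then concerns those $f$ whose optimum has quantile at most $w$.

**Theorem 5.4 (Instant regret bound, constant $w$).** Fix $w\in(0,1)$. The probability that $F(f_*)\le w$ and (1) fails is at most $\delta$. This remains true when $\zeta_T$ is lowered to $\sqrt{2\log(1/\delta)}$.

### 5.2 Instant Regret Bound with a Random Quantile

Now let $w=F(f_*)$. The published proof selects optimistic rounds $t_1,\dots,t_T$ and replaces their confidence terms $\zeta_{t_i}$ by $\zeta_T$, although $t_i$ can be as large as $T'$. Indexing the intervals by $i$ does not repair this step. The round $t_i$ depends on $f$, so $Z_{t_i}$ need not be standard normal.

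We use the following observation. In each of the first $T$ optimistic rounds, the sample ranks among the $T$ largest drawn so far. Rounds with this property are few, and they can be recognized without knowing $f$.

**Theorem 5.5 (Instant regret bound, random $w$).** Let $F$ be continuous and let $w=F(f_*)$. For every $\zeta\ge0$, the bound $r^g_{T'}\le\bar s\,(\kappa_{t^*}+\zeta)$ fails with probability at most

$$
\frac\delta2+\Bigl(2+\frac{\zeta^2}{2}\Bigr)e^{-\zeta^2/2}. \tag{2}
$$

In particular, each of the following holds with probability at least $1-\delta$:

- (a) the bound (1), provided that $\pi_T\ge4+\zeta_T^2$;
- (b) the bound (1) with $\sqrt{2\log(1/\delta)}+2.1$ in place of $\zeta_T$, for all parameters.

Continuity only excludes ties. Without it, the same proof applies if ties $f_*^t=f_*$ count as optimistic.

The condition in (a) is equivalent to $\delta\ge\pi_Te^{2-\pi_T/2}$. Zhang et al. use the weights $\pi_i=\pi^2i^2/6$. For these, it covers all $\delta\ge10^{-6}$ when $T\ge5$, and all $\delta\ge10^{-32}$ when $T\ge10$. For fixed $\delta$ and large $T$, part (b) improves on (1).

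**Remark 5.6.** The direct repair of the published proof takes nondecreasing weights with $\sum_{t\ge1}\pi_t^{-1}\le1$ and gives (1) with $\zeta_{T'}$ in place of $\zeta_T$. Our lemmas give this version too, for all parameters. By a union bound, $Z_t\le\zeta_t$ for all $t$ with probability at least $1-\delta/2$. Now apply Lemma 5.1 to a high round $t\le T'$ with $s_t\le\bar s$.

### 5.3 Limits of the Statement

The first proposition explains Assumption 4.1.

**Proposition 5.7.** Suppose that $f_*^t$ is instead the maximum of a posterior sample of $f$. Then (1) can fail with probability greater than $\delta$. This happens even with two points, zero prior mean and direct queries.

The published proof, like ours, uses the policy only through the identity $\kappa_t=\gamma_{f_*^t}(a_t)$. The second proposition shows that such an argument cannot give Theorem 5.5(a) without some condition on the parameters.

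**Proposition 5.8.** Let $T=1$ and fix $\pi_1\ge1$. For every small enough $\delta$, there are an instance satisfying Assumption 4.1 and a policy for which (1) fails with probability greater than $\delta$. Here $w=F(f_*)$ and $\kappa_t:=\gamma_{f_*^t}(a_t)$.

The policy in Proposition 5.8 is not CMES. We do not know whether the condition in (a) can be removed for CMES by using further properties of its queries.

## 6 Conclusion

With a constant quantile, the CMES regret bound follows from a single round. With a random quantile, a count of ranks pays for selecting rounds by comparison with $f_*$. In neither case does the confidence term need to grow with $T$. As in the original theorem, $\kappa_{t^*}$ depends on the run, and we make no claim about its size.

# Appendix

We write $\bar\Phi=1-\Phi$ and use the standard bound $\bar\Phi(u)\le\frac12e^{-u^2/2}$ for $u\ge0$.

## A Proof

### Proof: Regret Bound with a Constant Quantile

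*Proof of Lemma 5.1.* The samples are independent of $f$ and the noise. Hence the law of $g(a_t)$ given $\mathcal F_t$ is its posterior, $\mathcal N(\nu_{t-1}(a_t),s_t^2)$. In an optimistic round $t\le T'$,

$$
r^g_{T'}\le f_*^t-g(a_t)=s_t(\kappa_t+Z_t)\le s_t(\kappa_{t^*}+Z_t).\qquad\square
$$

*Proof of Lemma 5.2.* Regard $A=(a_t)_{t\in S}$ as a fixed list of queries. Let $v_t$ be the variance of $g(a_t)$ given only the earlier observations in this list. Gaussian posterior variances depend only on the queries and decrease when observations are added, so $s_t^2\le v_t\le1$.

By concavity, $v\le\frac C2\log(1+\sigma^{-2}v)$ on $[0,1]$. Also, $\det(Q_A+\sigma^2I)$ is the product of the successive conditional variances $v_t+\sigma^2$. Therefore

$$
\sum_{t\in S}s_t^2\le\frac C2\sum_{t\in S}\log(1+\sigma^{-2}v_t)
=\frac C2\log\det(I+\sigma^{-2}Q_A)\le C\rho_T.\qquad\square
$$

*Proof of Lemma 5.3.* Split the first $T'$ rounds into blocks of lengths $n_i=\lceil\log_w\frac{\delta}{2\pi_i}\rceil$. Given $f$, block $i$ has no high round with probability at most $w^{n_i}\le\delta/(2\pi_i)$. Sum over $i$. $\square$

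*Proof of Theorem 5.4.* Put $\zeta=\sqrt{2\log(1/\delta)}$, which is at most $\zeta_T$ because $\pi_T\ge1$. Let $\tau$ be the first high round with $s_\tau\le\bar s$. By Lemma 5.2, any $T$ high rounds include such a round. Lemma 5.3 therefore gives $P(\tau>T')\le\delta/2$.

Since $w$ is constant, $\{\tau=t\}\in\mathcal F_t$. Hence

$$
P(\tau<\infty,\ Z_\tau>\zeta)=\sum_tP(\tau=t)\,\bar\Phi(\zeta)\le\delta/2.
$$

Outside these two events, suppose that $F(f_*)\le w$. Then the high round $\tau$ is optimistic, and Lemma 5.1 gives

$$
r^g_{T'}/\bar s\le r^g_{T'}/s_\tau\le\kappa_{t^*}+\zeta.\qquad\square
$$

### Proof: Regret Bound with a Random Quantile

*Proof of Theorem 5.5.* Let $S$ consist of the first $T$ optimistic rounds, and put $\bar Z=\frac1T\sum_{t\in S}Z_t$. High rounds are optimistic, so $S\subset[1,T']$ with probability at least $1-\delta/2$. On that event, Lemma 5.2, convexity of $v\mapsto v^{-1/2}$ and Lemma 5.1 give

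$$
\frac{r^g_{T'}}{\bar s}\le\frac1T\sum_{t\in S}\frac{r^g_{T'}}{s_t}\le\kappa_{t^*}+\bar Z.
$$

It remains to bound $P(\bar Z>\zeta)$. Put $N=\lfloor Te^{\zeta^2/2}\rfloor$ and

$$
K=\{t\le N:\ \text{fewer than } T \text{ earlier samples are}\ge f_*^t\}.
$$

Among $n$ i.i.d. variables, symmetry shows that a given one is matched or exceeded by fewer than $T$ others with probability at most $T/n$. We use this twice. Applied to $f_*^t$ among $f_*^1,\dots,f_*^t$, it gives

$$
\mathbb E|K|\le T+\sum_{T<t\le N}\frac Tt\le T\Bigl(1+\frac{\zeta^2}2\Bigr).
$$

Applied to $f_*$ among $f_*,f_*^1,\dots,f_*^N$, it gives $P(S\not\subset[1,N])\le T/(N+1)\le e^{-\zeta^2/2}$.

If $S\subset[1,N]$, then $S\subset K$, because a sample at least as large as an optimistic one is itself optimistic. If also $\bar Z>\zeta$, convexity gives $\sum_{t\in K}e^{\zeta Z_t}\ge Te^{\zeta^2}$. Since $\{t\in K\}\in\mathcal F_t$, this sum has mean $e^{\zeta^2/2}\,\mathbb E|K|$. Markov's inequality now yields

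$$
P(\bar Z>\zeta)\le e^{-\zeta^2/2}+\Bigl(1+\frac{\zeta^2}2\Bigr)e^{-\zeta^2/2},
$$

which proves (2).

For (a), substitute $e^{-\zeta_T^2/2}=\delta/\pi_T$. For (b), put $u=\sqrt{2\log(1/\delta)}$ and $\zeta=u+2.1$. The second term of (2) is then

$$
\delta e^{-2.205}\,(4.205+2.1u+u^2/2)\,e^{-2.1u}\le4.205\,e^{-2.205}\,\delta<\delta/2.\qquad\square
$$

## B Counterexamples

The proofs of the theorems do not use this appendix.

*Proof of Proposition 5.7.* Take $T$ large and set

$$
\pi_i=\pi^2i^2/6,\qquad \delta=T^{-7201},\qquad \lambda=3\sqrt{\log T},\qquad \sigma=1/(10\lambda).
$$

Let $f(1)\sim\mathcal N(0,1)$ and $f(2)\sim\mathcal N(0,\sigma^2)$ be independent, and let queries be direct. The two values stay independent under the posterior. We may therefore write

$$
f_*^t=\max_{a\in\{1,2\}}\Bigl\{\nu_{t-1}(a)+\sqrt{q_{t-1}(a,a)}\,\xi_{t,a}\Bigr\},
$$

where the $\xi_{t,a}$ are independent standard normal variables.

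Let $E$ be the event that both of the following hold:

- $f(1)\in[1,2]$, $f(2)\in[3,4]$ and $\xi_{1,1}\in(4,5]$;
- for $t\le T^2$, every other $|\xi_{t,a}|$ and every $|\epsilon_t|/\sigma$ is at most $\lambda$.

The second condition has probability at least $1-3T^{-5/2}$. Also, $P(f(2)\in[3,4])\ge\phi(4/\sigma)=T^{-7200}/\sqrt{2\pi}$. By independence, $P(E)>\delta$ for large $T$.

On $E$ we have $w=F(f_*)\le\Phi(4)$, so $T'=O(T\log T)\le T^2$. Round 1 is optimistic, queries point 1 and has $\kappa_1\le5$.

Suppose that only point 1 has been queried before round $t$, where $2\le t\le T^2$. Its posterior mean lies in $[0.8,2.1]$ and its posterior standard deviation is at most $\sigma$. Thus $f_*^t\in[0.7,2.2]$, and this maximum is attained at point 1. The margins of the two points are $\xi_{t,1}\le\lambda$ and $f_*^t/\sigma\ge7\lambda$. So round $t$ is not optimistic and queries point 1 again.

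By induction, $r^g_{T'}\ge1$ and $\kappa_{t^*}\le5$ on $E$. Since $C\le2/\log2$ and $\rho_T\le\log(1+T/\sigma^2)$, the right side of (1) is $O(\log T/\sqrt T)$. Hence (1) fails on $E$ for large $T$. $\square$

*Proof of Proposition 5.8.* Write $\zeta=\zeta_1$, which tends to infinity as $\delta\to0$. Put $\eta=\zeta^{-1/2}$ and $J=\lfloor\zeta^{3/2}/2\rfloor$. For $0\le j<J$, put $u_j=\zeta-j\eta\in[\zeta/2,\zeta]$.

Take independent standard normal variables $W_0,\dots,W_{J-1}$. Define $f$ on $2J$ points by

$$
f(b_j)=(W_j-j\eta)/\zeta,\qquad f(c_j)=-3(j+1)\zeta-W_j.
$$

Queries are direct, so $C\rho_1=1$. The policy queries $c_j$ for the least $j$ with $\zeta f_*^t\ge u_j$, and queries $c_{J-1}$ if there is no such $j$. For $0\le u\le3\zeta$, the point $b_0$ and a union bound give

$$
\bar\Phi(u)\le P(\zeta f_*\ge u)\le2J\,\bar\Phi(u).
$$

Let $E_j$ be the event that $W_j\in[\zeta+1/\zeta,\zeta+2/\zeta]$ and $|W_i|\le\zeta/2$ for all $i\ne j$. These events are disjoint. For large $\zeta$, each has probability at least $c\,e^{-\zeta^2/2}/\zeta$, where $c>0$ is an absolute constant.

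On $E_j$ we have $\zeta f_*\in[u_j+1/\zeta,u_j+2/\zeta]$. Hence $1-w\ge\bar\Phi(u_j+2/\zeta)$ and $T'\le\zeta^2/\bar\Phi(u_j+2/\zeta)$. Recall that $\bar\Phi(u+v)\le e^{-uv}\bar\Phi(u)$ for $u,v\ge0$. Given $f$, the probability that $\zeta f_*^t\ge u_j+\eta$ for some $t\le T'$ is therefore at most

$$
2J\zeta^2\,\frac{\bar\Phi(u_j+\eta)}{\bar\Phi(u_j+2/\zeta)}\le2J\zeta^2e^{1-\sqrt\zeta/2}\longrightarrow0.
$$

Combine this with Lemma 5.3. Given $E_j$, the following hold in the first $T'$ rounds with probability at least $1/2$:

- only points $c_i$ with $i\ge j$ are queried;
- some round is optimistic;
- every optimistic round queries $c_j$ and has $f_*^t-f_*\le\eta/\zeta$.

In this case $c_j$ is the best point queried. So every optimistic round $t\le T'$ satisfies

$$
r^g_{T'}=f_*+3(j+1)\zeta+W_j\ge\bigl[f_*^t+3(j+1)\zeta\bigr]+\zeta+\frac{1-\eta}{\zeta}.
$$

Now fix $\delta$, write $\epsilon_t=\sigma\xi_t$ with $\xi_t$ standard normal, and let $\sigma\to\infty$. The queries, $T'$ and the regret do not depend on $\sigma$. In each of the finitely many rounds, the posterior mean and variance converge to their prior values. Thus, in each optimistic round, $\kappa_t$ converges to the bracketed term, and (1) eventually fails.

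By Fatou's lemma, the lower limit of the failure probability is at least

$$
\frac{cJ}{2\zeta}\,e^{-\zeta^2/2}=\frac{cJ}{2\pi_1\zeta}\,\delta.
$$

This exceeds $\delta$ when $\delta$ is small, because $J/\zeta\to\infty$. $\square$
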